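# SECOND-ORDER ACCURACY OF TWO-SIDED SPLINE CONFIDENCE REGIONS FOR FUNCTIONAL DATA OVER A MULTI-DIMENSIONAL DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu and Yang (2025) proved that a data-driven spline simultaneous confidence region (SCR) for the mean of $n$ random fields has coverage error $o(1)$. This paper shows that their two-sided SCR has coverage error $O(n^{-1+\delta})$ for every $\delta>0$, apart from an explicit bias term. The main assumptions are moments of all orders, independence or a moment growth bound for the scores, error variances that are comparable across subjects, and a one-dimensional Cramér condition. The covariance function need only be continuous with a positive diagonal. For a mean of Hölder smoothness $p^*$, $N\asymp n^a$ grid points per axis and suitably many knots, the bias term is $O(n^{-1+\delta})$ when $a\ge 3/(2p^*)$. If $p^*\ge1$ and the measurement error variance is bounded below, the bias enters only through its square and $a\ge1/p^*$ suffices. Both thresholds are sharp for this SCR.

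*Key words and phrases:* Coverage error; Functional data; Gaussian polyhedra; Simultaneous confidence region; Studentization; Tensor product spline

## 1. Introduction

A simultaneous confidence region (SCR) supports statements about a mean function over its entire domain. Its usefulness depends on how close its coverage probability is to the nominal level. Asymptotically valid SCRs for functional means were constructed by Degras (2011) and Cao et al. (2012). Berger et al. (2023) determined the sampling density needed for root-$n$ estimation in the supremum norm, Cai and Hu (2024) treated sparse and dense designs together, and Bastian (2026) allowed rough trajectories.

We work in the model of Hu and Yang (2025). Let $\eta_i=m+R_i$, $1\le i\le n$, be i.i.d. continuous random fields on $[0,1]^D$ with mean $m$ and covariance function $G$. Write $R_i=\sum_k\xi_{ik}\phi_k$ for the Karhunen–Loève expansion, with uncorrelated standardized scores $\xi_{ik}$. The data are
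$$Y_{i,\boldsymbol j}=m(\boldsymbol x_{\boldsymbol j})+R_i(\boldsymbol x_{\boldsymbol j})+\sigma_i(\boldsymbol x_{\boldsymbol j})\varepsilon_{i,\boldsymbol j},\qquad \boldsymbol x_{\boldsymbol j}=(j_1/N_1,\dots,j_D/N_D),\quad 1\le j_d\le N_d. \tag{1.1}$$
The errors are i.i.d., standardized and independent of the fields. Theorem 5 of Hu and Yang (2025) states that an SCR built from tensor product splines, the sample covariance and an estimated Gaussian quantile has coverage $1-\alpha+o(1)$. They assume at least $N\gg n^{1/2+1/(2p^*)}$, where $N=\min_dN_d$ and $p^*$ is the smoothness of $m$.

Under the moment, non-lattice and design conditions of Section 3.1, we replace $o(1)$ by $O(n^{-1+\delta})$ plus a bias term. Up to the factor $n^\delta$, this is the accuracy of the usual two-sided interval for a single scalar mean. We also determine how dense the grid must be for the bias not to spoil it. For $p^*=4$, the earlier theorem requires $N\gg n^{5/8}$. Here $N\asymp n^{3/8}$ gives error $O(n^{-1+\delta})$, and $N\asymp n^{1/4}$ does so when the error variance is bounded below.

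The strongest related results concern maxima of high-dimensional sums. Errors near $n^{-1/2}$ were obtained by Lopes et al. (2020) under variance decay, and for general covariance matrices by Chernozhukov et al. (2026) and Lopes and Masini (2026). Koike (2026) reached errors near $n^{-1}$ for unstudentized maxima. He assumes Stein kernels, and his bounds contain negative powers of the smallest covariance eigenvalue. Closest to our subject, Das (2026) derived expansions and higher-order bootstrap coverage for componentwise self-normalized sums.

We know of no earlier bound near $n^{-1}$ for studentized maxima of growing dimension that is uniform over singular covariance matrices. Such uniformity is needed for an SCR, because neighbouring values of a field are almost perfectly correlated.

The proof has three new ingredients.

1. We bound integrals of Gaussian derivatives of every order over polyhedra. Fang et al. (2023) treated the first three orders, with a third-order bound that depends on the angles between facets. Ours does not.
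2. We expand the distribution of a Gaussian maximum under perturbations such as studentization, which need not lie in the range of the covariance.
3. We remove an auxiliary smoothing using only one-dimensional characteristic functions.

Linearizing the critical value and cancelling odd terms by symmetry are classical ideas; see Hall (1992) and Koike (2026).

Section 2 defines the SCR, Section 3 states the results, and Section 4 discusses computation. Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. Estimator of the mean function

Let $\mathscr H$ be the tensor product spline space of order $p\ge2$ with $N_{s_d}$ equally spaced interior knots in direction $d$, and put $N_s=\min_dN_{s_d}$. Let $\Pi$ map values on the grid to their least squares fit in $\mathscr H$. Define
$$\widehat\eta_i=\Pi\mathbf Y_i,\qquad \widehat m=\frac1n\sum_{i=1}^n\widehat\eta_i,\qquad \widehat G(\boldsymbol x,\boldsymbol x')=\frac1n\sum_{i=1}^n(\widehat\eta_i-\widehat m)(\boldsymbol x)\,(\widehat\eta_i-\widehat m)(\boldsymbol x'),$$
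and $\widehat s(\boldsymbol x)=\widehat G(\boldsymbol x,\boldsymbol x)^{1/2}$.

Given the data, let $\widehat\Xi$ be a centered Gaussian field with covariance $\widehat G(\boldsymbol x,\boldsymbol x')/\{\widehat s(\boldsymbol x)\widehat s(\boldsymbol x')\}$, where $0/0=0$. Let $\widehat Q$ be the conditional $(1-\alpha)$-quantile of $\max_{\mathcal T}|\widehat\Xi|$, for a finite evaluation grid $\mathcal T$. The SCR of Hu and Yang (2025) is
$$\widehat m(\boldsymbol x)\pm n^{-1/2}\widehat Q\,\widehat s(\boldsymbol x),\qquad \boldsymbol x\in[0,1]^D. \tag{2.1}$$

## 3. Asymptotic results

### 3.1 Assumptions

Fix $\alpha\in(0,1)$. The letters $c,C$ denote positive constants that do not depend on $n$. Let $\|m\|_{q,\mu}$ be the largest $\mu$-Hölder seminorm among the partial derivatives of $m$ of order $q$.

**(B1)** The mean belongs to $\mathcal M=\{m:\|m\|_{q,\mu}\le C_m\}$, where $C_m>0$, $0\le q\le p-1$ and $\mu\in(0,1]$. Put $p^*=q+\mu$.

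**(B2)** $G$ is continuous and $G(\boldsymbol x,\boldsymbol x)\ge c$. For some function $\sigma\ge0$, $c\sigma\le\sigma_i\le\sigma\le C$ for all $i$.

**(B3)** The errors have moments of all orders, and one of the following holds.

- (a) The scores are independent over $k$, and $\sup_k\mathbb E|\xi_{1k}|^r<\infty$ for every $r$.
- (b) $\|\sum_ku_k\xi_{1k}\|_{L^r}\le Cr^C$ for all $r\ge2$ and all unit vectors $u\in\ell^2$.

**(B4)** For every $d$, $N_d\asymp N$, $N_{s_d}\asymp N_s$ and $N_{s_d}+1\le c_pN_d$, where $c_p>0$ is a small constant depending only on $p$. Further, $N_s\to\infty$, $N_s+|\mathcal T|\le n^C$, and every point of $[0,1]^D$ is within $(nN_s)^{-1}$ of $\mathcal T$.

**(B5)** $\limsup_n\sup_{i,\boldsymbol x}\sup_{|t|\ge1}|\mathbb E\exp\{\mathrm it\widehat\eta_i(\boldsymbol x)\}|<1$.

**Remark 1.** Assumption (B5) involves one point of the domain at a time. Given (B2) and (B4), it holds in each of these cases:

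- The scores are independent and $\sup_k\sup_{|t|\ge1}|\mathbb Ee^{\mathrm it\xi_{1k}}|<1$.
- The score sequence is log-concave. This also gives (B3)(b).
- One score is independent of the others, satisfies Cramér's condition, and has a component $\phi_k$ without zeros. All other scores and all errors may then be discrete.

**Remark 2.** Compared with Hu and Yang (2025), we require more moments, comparable $\sigma_i$, a fine evaluation grid and (B5). We drop their smoothness and summability conditions on the $\phi_k$ and their smoothness condition on the $\sigma_i$. Under (B3)(b) we also drop independence of the scores.

### 3.2 Coverage error

Define
$$\mathcal E_n=\sup_{m\in\mathcal M}\Big|\mathbb P\{(2.1)\text{ contains }m(\boldsymbol x)\text{ for all }\boldsymbol x\in[0,1]^D\}-(1-\alpha)\Big|,$$
$$b_n=n^{1/2}N_s^{-p^*},\qquad \nu_n=(N_s/N)^{D/2}.$$
Here $b_n$ is the order of the scaled bias, and $\nu_n$ is the order of the measurement noise left in a fitted trajectory.

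**Theorem 1.** *Under (B1)–(B5), for every $\delta>0$,*
$$\mathcal E_n=O\big(n^{-1+\delta}+b_n\sqrt{\log n}\big).$$

The next theorem shows that measurement errors reduce the effect of the bias on coverage.

**Theorem 2.** *Under (B1)–(B5), suppose that $p^*\ge1$ and $\inf\sigma>0$. Then for every $\delta>0$,*
$$\mathcal E_n=O\big\{n^{\delta}\big(n^{-1}+b_n^2/\nu_n^2\big)\big\}.$$

Substituting a particular number of knots gives explicit rates.

**Corollary 1.** *Assume (B1)–(B5), $N\asymp n^a$ with $a>1/(2p^*)$, and $N_s\asymp N/\log^2n$. For every $\delta>0$,*
$$\mathcal E_n=O\big(n^{-\min(1,\,ap^*-1/2)+\delta}\big).$$
*If also $p^*\ge1$ and $\inf\sigma>0$, then*
$$\mathcal E_n=O\big(n^{-\min(1,\,2ap^*-1)+\delta}\big).$$

This choice uses more knots than Hu and Yang (2025) permit. It nevertheless preserves oracle efficiency and the limiting width, as the next proposition shows; see Berger et al. (2023) for a related limit theorem. Let $\overline m=n^{-1}\sum_i\eta_i$. Let $Q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|\Xi\|_\infty$, where $\Xi$ is a standardized Gaussian field with the correlation function of $\eta_1$.

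**Proposition 1.** *Assume (B1)–(B4), Hölder continuity of $G$, $b_n\to0$ and $\nu_n^2\log n\to0$. Then*
$$\|\widehat m-\overline m\|_\infty=o_p(n^{-1/2}),\qquad \sup_{\boldsymbol x}\big|\widehat Q\,\widehat s(\boldsymbol x)-Q_{1-\alpha}G(\boldsymbol x,\boldsymbol x)^{1/2}\big|\to_p0.$$

### 3.3 Sharpness

**Theorem 3.** *Assume (B1) and (B4). Let $R_i(\boldsymbol x)\equiv\xi_{i1}$, with standard normal scores and errors, and put $\bar b_n=\min(1,n^{1/2}N^{-p^*})$. For large $n$:*

1. *If $\sigma_i\equiv0$, then $\mathcal E_n\ge c(n^{-1}+\bar b_n)$.*
2. *If $\sigma_i\equiv1$ and $N_s=O(N/\log^2n)$, then $\mathcal E_n\ge c\bar b_n^2-Cn^{-2}$.*

Thus the first exponent in Corollary 1 is exact for every $a>1/(2p^*)$, and the second is exact for $1/(2p^*)<a\le1/p^*$. In particular, neither threshold $3/(2p^*)$ nor $1/p^*$ can be lowered. These lower bounds concern the SCR (2.1), not all possible procedures.

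## 4. Implementation

The field $\widehat\Xi$ can be simulated as $n^{-1/2}\sum_ig_i(\widehat\eta_i-\widehat m)/\widehat s$, with independent standard normal $g_i$. Theorems 1 and 2 remain valid if $\widehat Q$ is replaced by the empirical quantile of at least $n^2$ such draws. Indeed, Hoeffding's inequality and (S.3) below, applied conditionally, show that the two quantiles differ by at most $n^{-1+\delta}$ outside an event of probability $O(n^{-2})$. The proofs allow a perturbation of this size.

## 5. Concluding remarks

Under (B1)–(B5) and on a sufficiently dense grid, the two-sided spline SCR is second-order accurate up to a factor $n^\delta$, without any correction. Whether that factor can be removed remains open.

Two restrictions are already necessary for constant trajectories. One-sided regions have a skewness error of order $n^{-1/2}$ (Hall, 1992). For a score taking only the values $\pm1$ and no measurement error, coverage as a function of $\alpha$ has jumps of order $n^{-1/2}$.

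## Supplementary Material

### S.1 Gaussian integrals over polyhedra

Write $\gamma$ and $\varphi$ for the standard Gaussian measure and density in any dimension, $\Phi$ for the normal distribution function, and $|\cdot|$ for the Euclidean norm of a vector or tensor.

Let $L\ge2$ and $M\le e^L$, and consider
$$A=\{y:a_j(y)>0,\ j\le M\},\qquad a_j(y)=t_j-v_j\cdot y,\qquad |v_j|=1.$$
For a set $I$ of indices, let $P_I$ be the projection on the span of $\{v_j:j\in I\}$, and put $\rho_j(I)=|v_j-P_Iv_j|$.

The first lemma says that, at most points of $A$, freezing a few directions leaves room to move in all the others. The statement was suggested by the switching lemma of Håstad (1986).

**Lemma S.1.** *There are absolute constants $c,C$ with the following property. Outside a set of $\gamma$-measure at most $e^{-L}$, every $y\in A$ admits a set $I$ with $|I|\le CL^2$ and $a_j(y)\ge cL^{-3}\rho_j(I)$ for all $j$.*

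*Proof.* Put $a_j(y,z)=t_jz-v_j\cdot y$ and $\mathcal C_0=\{(y,z):z>0,\ a_j(y,z)>0\ \forall j\}$. Let $H\ge1$, and let $\mathcal C\subset\mathcal C_0$ be an open polyhedral cone with $\gamma(\mathcal C)\ge e^{-H}$. Let $b\in\mathcal C$ be its Gaussian barycenter. For a standard Gaussian $g$, Jensen's inequality gives
$$e^{|b|^2}\le\mathbb E(e^{b\cdot g}\mid g\in\mathcal C)\le e^{H+|b|^2/2},$$
so $|b|^2\le2H$.

Starting from $I=\emptyset$, add to $I$ an index $j$ with $a_j(b)<\rho_j(I)/3$ as long as one exists. After $l$ steps, let $V_1,\dots,V_l$ be the corresponding variables $a_j(g)/\rho_j(I)$, with $I$ taken just before $j$ is added. They are positive on $\mathcal C$, and their means given $g\in\mathcal C$ are below $1/3$. Under $\gamma$, each is normal with variance one given $z$ and its predecessors. Hence
$$e^{-l}\le\mathbb E\big(e^{-3(V_1+\dots+V_l)}\mid g\in\mathcal C\big)\le e^H(3\sqrt{2\pi})^{-l}\le e^{H-2l}.$$
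The procedure therefore stops with $|I|\le H$ and $a_j(b)\ge\rho_j(I)/3$ for all $j$.

Put $\kappa=(32H^{3/2})^{-1}$ and $\mathcal C'=\{(y,z)\in\mathcal C:(y,z)-\kappa zb\in\mathcal C\}$. On $\mathcal C'$,
$$a_j(y,z)\ge\kappa z\rho_j(I)/3\quad\text{for all }j. \tag{S.1}$$
The set $\mathcal C'$ contains $\{\mathcal C+b/(8H)\}\cap\{z\le4\sqrt H\}$. By Jensen's inequality,
$$\gamma(\mathcal C')\ge\gamma(\mathcal C)\exp\Big(-\frac{|b|^2}{8H}-\frac{|b|^2}{128H^2}\Big)-e^{-8H}\ge\frac{\gamma(\mathcal C)}2.$$
Suppose $\mathcal C$ is defined by $k$ inequalities. Split $\mathcal C\setminus\mathcal C'$ according to the first one that $(y,z)-\kappa zb$ violates. Up to a null set, this gives at most $k$ open cones, each defined by at most $2k$ inequalities.

Starting with $\mathcal C_0$, repeat this construction for $\lceil10L\rceil$ rounds, discarding cones of measure below $e^{-H}$. At most $e^{C_0L^2}$ cones occur, with $C_0$ absolute. Take $H=(C_0+6)L^2$. The points of $\mathcal C_0$ that satisfy (S.1) for no $I$ with $|I|\le H$ then have measure at most $2^{-10L}+e^{-6L^2}\le e^{-5L}$.

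By Fubini's theorem, for some $z\in[1,1+e^{-2L}]$ the section of this exceptional set has measure at most $e^{-3L}/\varphi(2)\le e^{-L}/2$. The points $y$ with $0<a_j(y)\le e^{-2L}|t_j|$ for some $j$ have measure at most $Me^{-2L}\sup_t|t|\varphi(t/2)\le e^{-L}/2$. Every remaining $y\in A$ satisfies $0<a_j(y,z)\le2a_j(y)$ for all $j$, so (S.1) proves the claim. ∎

**Lemma S.2.** *Let $k=\lceil CL^2\rceil$, with $C$ from Lemma S.1. For a tensor $T$ of order $r$, let $[T]$ be the supremum of $|\langle T,u_1\otimes\dots\otimes u_r\rangle|$ over unit vectors each lying in the span of at most $k+1$ of the $v_j$. Then*
$$\Big|\int_A\langle T,\nabla^r\varphi\rangle\Big|\le L^{C_r}\big\{\gamma(A)[T]+e^{-L/2}|T|\big\}.$$

*Proof.* Put $\theta=cL^{-3}/e$. On $A$, for $|I|\le k$, define
$$\Psi_I=\sum_j\{\theta\rho_j(I)/a_j\}^L,\qquad W=e^{-L}+\sum_Ie^{-\Psi_I},\qquad\pi_I=e^{-\Psi_I}/W.$$
Outside the exceptional set of Lemma S.1, some $\Psi_I$ is at most one, so $0\le1-\sum_I\pi_I\le e^{1-L}$. The function $\langle T,\nabla^r\varphi\rangle/\varphi$ has $L^2(\gamma)$ norm at most $\sqrt{r!}\,|T|$. By Cauchy–Schwarz, inserting $\sum_I\pi_I$ in the integral changes it by at most $C_re^{-L/2}|T|$.

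There are at most $e^{2kL}$ sets $I$, and $W\ge e^{-L}$. Separating the terms with $\Psi_I>8kL$ gives, for each $l$,
$$\sum_I(1+\Psi_I)^le^{-\Psi_I}\le C_l(kL)^lW. \tag{S.2}$$

Say that a tensor has mass at most $B$ if it is a combination of products of the unit vectors allowed in $[T]$, with absolute coefficients summing to at most $B$. Fix $I$, and let $\nabla_\perp=\nabla-P_I\nabla$. Then $\nabla_\perp a_j$ has mass at most $\rho_j(I)$, and $\rho_j(I)/a_j\le(1+\Psi_I)/\theta$.

Consequently, for every $I'$, the tensor $\nabla_\perp^l\Psi_{I'}$ has mass at most $L^{C_l}(1+\Psi_I)^l\Psi_{I'}$. By the chain rule and (S.2), $\nabla_\perp^lW$ has mass at most $L^{C_l}(1+\Psi_I)^lW$. By the quotient rule, $\nabla_\perp^l\pi_I$ has mass at most $L^{C_l}(1+\Psi_I)^{2l}\pi_I$. By (S.2) again, these last masses sum over $I$ to at most $L^{C_l}$.

Consider a slice $\{P_Iy=\text{const}\}$ that meets $A$. Constraints with $\rho_j(I)=0$ are constant on it, so $\Psi_I\to\infty$ at the relative boundary of $A$. The derivative bounds show that $\pi_I1_A$ is smooth on the slice, with bounded derivatives.

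In $\int\pi_I1_A\langle T,\nabla^r\varphi\rangle$, write each $\nabla$ as $P_I\nabla+\nabla_\perp$ and integrate every $\nabla_\perp$ by parts. The tensor $(P_I\nabla)^l\varphi(y)$ has mass at most $C_lk^l(1+|P_Iy|)^l\varphi(y)$. Summing over $I$ gives the bound
$$L^{C_r}[T]\int_A\big(1+\max_I|P_Iy|\big)^r\,d\gamma(y).$$
By Gaussian concentration and a union bound, the last integral is at most $L^{C_r}\{\gamma(A)+e^{-L}\}$. Since $[T]\le|T|$, the proof is complete. ∎

### S.2 A finite-dimensional setting

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-R})$ for every $R$. Write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le n^\delta V$ w.o.p. for every $\delta>0$. This includes deterministic quantities. All bounds are uniform in the free indices.

Let $\mathcal X$ be a Euclidean space. Let $w_1,\dots,w_M\in\mathcal X$ be distinct unit vectors forming a set closed under negation, with $M+\dim\mathcal X\le n^C$. Put
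$$\mathcal X'=(\mathcal X\otimes\mathcal X)\oplus\mathbb R,\qquad\mathcal Y=\mathcal X\oplus\mathcal X',\qquad w_j'=(w_j\otimes w_j,1).$$
Fix an orthonormal basis of $\mathcal X$. Call a vector of $\mathcal Y$ *sparse* if it lies in $\mathcal V\oplus(\mathcal V\otimes\mathcal V)\oplus\mathbb R$, where $\mathcal V$ is spanned by at most $\log^5n$ vectors taken from this basis and the $w_j$. For tensors over $\mathcal Y$ or $\mathcal X$, define
$$\|T\|_*=\sup\{|\langle T,u_1\otimes\dots\otimes u_r\rangle|:u_1,\dots,u_r\text{ sparse unit vectors}\},$$
and let $\|\cdot\|^\circ$ be the dual norm.

A net argument shows that, for fixed order, $\|\cdot\|_*$ is within a constant factor of a maximum of $\exp(\log^Cn)$ linear functionals. Symmetrization and Hoeffding's inequality then give the following fact.

**(F)** If the $T_i$ are independent and centered, and $\mathbb E\|T_i\|_*^r\prec1$ for every $r$, then $\|\sum_{i\in I}T_i\|_*\prec|I|^{1/2}$.

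Call a polyhedron in $\mathcal Y$ *admissible* if it is an intersection of at most $n^C$ half-spaces with normals of the form $(w_j,aw_j')$, $a\in\mathbb R$. Let $\gamma_\Gamma$ and $\varphi_\Gamma$ denote the law and density of $N(0,\Gamma)$.

**Lemma S.3.** *Suppose $\Gamma\succeq n^{-C}\mathbf I$ and $u^\top\Gamma u\ge\lambda^2|u|^2$ for all sparse $u$, where $0<\lambda\le C$. For admissible $A,A'$, possibly empty, and fixed $r$,*
$$\Big\|\int_A\nabla^r\varphi_\Gamma-\int_{A'}\nabla^r\varphi_\Gamma\Big\|^\circ\prec\lambda^{-r}\{\gamma_\Gamma(A\triangle A')+n^{-2}\}.$$
*The same holds in $\mathcal X$, with normals $w_j$.*

*Proof.* Each of $A\setminus A'$ and $A'\setminus A$ is a disjoint union of polynomially many admissible polyhedra. On each of them, substitute $y=\Gamma^{1/2}g$ and apply Lemma S.2 with $L=\log^2n$.

A unit vector in the span of $k+1$ transformed normals equals $\Gamma^{1/2}u$, with $u$ sparse and $|u|\le1/\lambda$. So if $\|T\|_*\le1$, the transformed tensor $T'$ has $[T']\le\lambda^{-r}$. Also $|T'|\le n^{C_r}$, because $\mathcal Y$ has a sparse orthonormal basis. Finally, $e^{-L/2}$ is smaller than every power of $n$. ∎

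### S.3 Perturbation of a Gaussian maximum

For $v\in\mathbb R^M$, let $f(v)=\max_jv_j$ and let $J(v)$ be the first maximizing index. Put $d_{jk}=|w_j-w_k|$ and
$$|h|_w=\max\Big\{\max_j|h_j|,\ \max_{j\ne k}\frac{|h_j-h_k|}{d_{jk}}\Big\},\qquad\mathcal B_\omega(v)=\max_k\{v_k-f(v)+\omega d_{J(v)k}\}.$$
Whenever $|h|_w\le\omega$,
$$0\le f(v+h)-f(v)-h_{J(v)}\le\mathcal B_\omega(v)\le2\omega.$$

Let $Z=(w_j\cdot g)_{j\le M}$, with $g$ standard Gaussian. Let $F$ be the distribution function of $f(Z)$, and define $Q$ by $F(Q)=1-\alpha$. Then $c\le Q\le C\sqrt{\log n}$.

We say that $t$ is *near* $Q$ if $|t-Q|\le c/\sqrt{\log n}$, where $c$ may decrease from one statement to the next. Below, $\omega$ is deterministic and $n^{-1}\le\omega\le n^{-c}$.

Put
$$\vartheta_j=\max_{k\ne j}\frac{Z_k-(w_j\cdot w_k)Z_j}{1-w_j\cdot w_k}.$$
This variable is independent of $Z_j$, and $\{J(Z)=j\}=\{Z_j>\vartheta_j\}$ almost surely. As in Chernozhukov et al. (2015), it follows that $F'=\varphi\Lambda$ on $(0,\infty)$, where $\Lambda(t)=\sum_j\mathbb P(\vartheta_j<t)$ is continuous and nondecreasing.

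**Lemma S.4.** *For $t,u>0$,*
$$F'(t)\le1+t,\qquad\Phi^{-1}\{F(t+u)\}\ge\Phi^{-1}\{F(t)\}+u. \tag{S.3}$$
*Near $Q$, $F'\ge c$ and $F'$ is Lipschitz with constant $C\log n$.*

*Proof.* Monotonicity gives $\Lambda(t)\{1-\Phi(t)\}\le1$, and the first bound follows from Mills' ratio. The second is Gaussian isoperimetry (Borell, 1975), since $f(Z)$ is a 1-Lipschitz function of $g$. Together they show that $F$ stays away from $0$ and $1$ near $Q$, and that $F'\ge c$ there.

The function $F$ is log-concave (Prékopa, 1973), and $F'/\varphi$ is nondecreasing. Hence, for $t<t'$,
$$\varphi(t')/\varphi(t)\le F'(t')/F'(t)\le F(t')/F(t).$$
This gives the Lipschitz bound. ∎

**Lemma S.5.** *Let $(V,V^0)$ be independent of $Z$, with $|V^0-V|_w\le\omega/4$ w.o.p. Suppose the distribution functions of $f(V^0)$ and $f(V^0+\omega Z)$ equal $F+O_\prec(\omega^2)$ near $Q$. Then, for $t$ near $Q$,*
$$\mathbb E\big[\mathcal B_\omega(V)1\{|f(V)-t|\le3\omega\}\big]\prec\omega^3.$$

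*Proof.* The variable $Z_*=Z_{J(V^0)}$ is standard normal and independent of $(V,V^0)$. Put
$$D_\pm=f(V^0\pm\omega Z)-f(V^0)\mp\omega Z_*\ge0.$$
The hypotheses, Lemma S.4 and $\mathbb EZ_*=0$ give, for $s$ near $Q$,
$$\mathbb P\{f(V^0)+\omega Z_*\le s<f(V^0+\omega Z)\}=\mathbb EF(s-\omega Z_*)-F(s)+O_\prec(\omega^2)\prec\omega^2.$$
Let $\Omega$ be the event that $|f(V)-t|\le3\omega$, $|V^0-V|_w\le\omega/4$ and $\max_j|Z_j|\le\frac12\log n$. Integrating over $|s-t|\le\omega\log n$ yields $\mathbb E(D_+1_\Omega)\prec\omega^3$. By symmetry, the same holds for $D_-$.

Let $J=J(V)$, and let $k$ attain $\mathcal B_\omega(V)$. Since $\mathcal B_\omega$ is convex in $\omega$ and $\mathcal B_0=0$, on $\Omega$ we have $f(V^0)\le V^0_J+\mathcal B_\omega(V)/4$. If also $Z_k-Z_J\ge2d_{Jk}$, then
$$D_++D_-\ge V^0_k-V^0_J+2\omega d_{Jk}-\mathcal B_\omega(V)/2\ge\mathcal B_\omega(V)/2.$$
Given $(V,V^0)$, the two conditions on $Z$ hold together with probability at least $1-\Phi(2)-o(1)$. The claim follows. ∎

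The lemma applies when $V=V^0$ is a copy of $Z$, because $V+\omega Z$ is then distributed as $(1+\omega^2)^{1/2}Z$.

**Lemma S.6.** *Let $(Z,h)$ be jointly Gaussian, with $h$ not necessarily centered and $|h|_w\prec\omega$. For $t$ near $Q$,*
$$\mathbb P\{f(Z+h)\le t\}=F(t)-\varphi(t)\sum_j\mathbb E\big[h_j1\{J(Z)=j\}\mid Z_j=t\big]+O_\prec(\omega^2).$$

*Proof.* Write $h_j=\mu_jZ_j+h_j^\circ$, with $h_j^\circ$ independent of $Z_j$, and put $t_j=(t-h_j^\circ)/(1+\mu_j)$. After multiplying $\omega$ by an arbitrarily small power of $n$, we may assume that $|h|_w$, $|\mu_j|$ and $|t_j-t|$ are at most $\omega$ w.o.p.

With $J=J(Z)$,
$$\mathbb P(Z_J+h_J\le t)-F(t)=\sum_j\mathbb E\int_t^{t_j}\varphi(z)1\{\vartheta_j<z\}\,dz.$$
The $j$th integral equals $-\varphi(t)(\mu_jt+h_j^\circ)1\{\vartheta_j<t\}$ up to an error
$$O_\prec\Big(\varphi(t)\big[\omega^21\{\vartheta_j<t+\omega\}+\omega1\{|\vartheta_j-t|\le\omega\}\big]\Big).$$
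By Lemma S.4, $\varphi(t)\Lambda(t+\omega)\prec1$ and $\varphi(t)\{\Lambda(t+\omega)-\Lambda(t-\omega)\}\prec\omega$. So $\mathbb P(Z_J+h_J\le t)$ has the asserted expansion.

It remains to bound the probability that $Z_J+h_J\le t<Z_J+h_J+\mathcal B_\omega(Z)$. Fix $j$, and condition on the component of $(Z,h)$ independent of $Z_j$, with $|t_j-t|\le\omega$. Write $\mathcal B_\omega[z]$ for the value of $\mathcal B_\omega(Z)$ at $Z_j=z>\vartheta_j$. On $\{J=j\}$, the event requires $0\le t_j-z<2\mathcal B_\omega[z]$.

Since $1-w_j\cdot w_k=d_{jk}^2/2\le d_{jk}$, we have $\mathcal B_{2\omega}[z']\ge\mathcal B_\omega[z]$ for $z'\in[z,z+\omega]$. Every such $z$ therefore satisfies
$$0\le t_j-z\le\frac2\omega\int_{z'>\vartheta_j,\ |z'-t|\le6\omega}\mathcal B_{2\omega}[z']\,dz'.$$
The right side thus bounds the Lebesgue measure of the set of such $z$. The density $\varphi$ varies by a bounded factor on $[t-6\omega,t+6\omega]$. Summing over $j$ bounds the probability by
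$$C\omega^{-1}\mathbb E\big[\mathcal B_{2\omega}(Z)1\{|f(Z)-t|\le6\omega\}\big]+O(n^{-2}),$$
which is $O_\prec(\omega^2)$ by Lemma S.5. ∎

### S.4 The studentized maximum

Let $X_1,\dots,X_n\in\mathcal X$ be independent and centered, with covariances $\Sigma_i$. Assume:

- **(H1)** $\Sigma_i\succeq c\mathbf I$ and $n^{-1}\sum_i\Sigma_i=\mathbf I$.
- **(H2)** $\mathbb E\|X_i\|_*^r\prec1$ for every $r$.
- **(H3)** $|\mathbb E\exp(\mathrm isw_j\cdot X_i)|\le\exp\{-c\min(s^2,1)\}$ for all $s$.

Let $S=n^{-1/2}\sum_iX_i$, let $\widehat\Sigma$ be the sample covariance with divisor $n$, and put $\widehat s_j^2=w_j^\top\widehat\Sigma w_j$. Define
$$\widehat A_t=\{y:w_j\cdot y\le t\widehat s_j\ \forall j\},\qquad \widehat F(t)=\gamma_{\widehat\Sigma}(\widehat A_t),$$
and let $\widehat Q$ be the $(1-\alpha)$-quantile of $\widehat F$.

Put $\Theta=\widehat\Sigma-\mathbf I$ and $\Theta_i=X_iX_i^\top-\Sigma_i$. By (F),
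$$\|\Theta\|_*\prec n^{-1/2},\qquad\Big\|\Theta-n^{-1}\sum_i\Theta_i\Big\|_*\prec n^{-1}. \tag{S.4}$$

**Lemma S.7.** *Under (H1) and (H2), there is a deterministic linear functional $\mathcal L$ with $\|\mathcal L\|^\circ\prec1$ and $\widehat Q=Q+\mathcal L(\Theta)+O_\prec(n^{-1})$.*

*Proof.* Fix a small $\delta>0$ and put $\omega=n^{-1/2+\delta}$. Condition on data with $\|\Theta\|_*\le\omega$, and let $|t-Q|\le\omega$. By (S.3), applied to $\widehat F$, adding $n^{-4}\mathbf I$ to the covariance in $\gamma_{\widehat\Sigma}(\widehat A_t)$ changes this probability by $O_\prec(n^{-2})$.

Put $\Theta'=\Theta+n^{-4}\mathbf I$ and $\Gamma_u=\mathbf I+u\Theta'$ for $0\le u\le1$. These matrices satisfy the conditions of Lemma S.3 with $\lambda=1/2$. Moreover,
$$\partial_u\varphi_{\Gamma_u}=\tfrac12\langle\Theta',\nabla^2\varphi_{\Gamma_u}\rangle,\qquad\partial_u^2\varphi_{\Gamma_u}=\tfrac14\langle\Theta'\otimes\Theta',\nabla^4\varphi_{\Gamma_u}\rangle.$$
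Let $A_Q=\{y:w_j\cdot y\le Q\ \forall j\}$, so that $\gamma(\widehat A_t\triangle A_Q)\prec\omega$. Taylor's formula and Lemma S.3 give
$$\widehat F(t)=\gamma(\widehat A_t)+\tfrac12\int_{A_Q}\langle\Theta,\nabla^2\varphi\rangle+O_\prec(\omega^2).$$

Since $|\widehat s_j^2-\widehat s_k^2|\le2d_{jk}\|\Theta\|_*$, Lemma S.6 applies at level $Q$ to $h_j=Q-t\widehat s_j$. Put $p_j=\varphi(Q)\mathbb P(\vartheta_j<Q)$, so that $\sum_jp_j=F'(Q)$, and define
$$\mathcal L(\Theta)=-\frac1{2F'(Q)}\Big\{Q\sum_jp_jw_j^\top\Theta w_j+\int_{A_Q}\langle\Theta,\nabla^2\varphi\rangle\Big\}.$$
Then $\|\mathcal L\|^\circ\prec1$ by Lemmas S.3 and S.4, and
$$\widehat F(t)=1-\alpha+F'(Q)\{t-Q-\mathcal L(\Theta)\}+O_\prec(\omega^2).$$
Evaluating at $t=Q+\mathcal L(\Theta)\pm n^\delta\omega^2$ brackets $\widehat Q$ w.o.p. ∎

Call $\beta\in\mathbb R^M$ *odd* if $\beta_k=-\beta_j$ whenever $w_k=-w_j$. Define *even* vectors analogously.

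**Proposition S.1.** *Assume (H1)–(H3), and let $\beta$ be deterministic and odd. For $t$ near $Q$,*
$$\mathbb P\Big\{\max_j(w_j\cdot S+\beta_j-\widehat s_j\widehat Q)\le t-Q\Big\}=F(t)+O_\prec(n^{-1}+|\beta|_w^2).$$

*Proof.* Fix $\delta>0$, and put
$$\kappa=n^{-1/2}+|\beta|_w,\qquad\tau=\kappa n^\delta,\qquad\varsigma=\kappa n^{2\delta},\qquad\omega=\kappa n^{3\delta},\qquad n_0=\lceil n\varsigma^2\rceil.$$
It suffices to obtain the error $O_\prec(\kappa^2n^{8\delta})$. This is trivial if $\omega>n^{-\delta}$, so assume $\omega\le n^{-\delta}$. Then $n^{4\delta}\le n_0\le n$.

*Step 1: linearization.* Put $X_i'=-(Q\Theta_i/2,\mathcal L(\Theta_i))\in\mathcal X'$ for $i>n_0$, and $X_i'=0$ for $i\le n_0$. Define
$$U_i=n^{-1/2}\big(X_i,\ n^{-1/2}\tau^{-1}X_i'\big),\qquad\widetilde w_j=(w_j,\tau w_j'),\qquad W_j=\beta_j+\sum_i\widetilde w_j\cdot U_i.$$
By (H2), $\mathbb E\|(0,X_i')\|_*^r\prec1$ and $\mathbb E\|U_i\|_*^r\prec n^{-r/2}$ for every $r$. By (S.4) and Lemma S.7,
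$$w_j\cdot S+\beta_j-\widehat s_j\widehat Q+Q=W_j+O_\prec(\varsigma^2). \tag{S.5}$$

*Step 2: comparison after smoothing.* Let $\zeta\in\mathcal Y$ be an independent centered Gaussian vector with covariance $\mathrm{diag}(v^2\mathbf I,l\mathbf I)$, where $\tau\le v\le C\omega$ and $1\le l\le C$. Write $\zeta_j=\widetilde w_j\cdot\zeta$. We claim that, near $Q$,
$$\mathbb P\big\{\max_j(W_j+\zeta_j)\le t\big\}=F(t)+O_\prec(\omega^2). \tag{S.6}$$

We use Lindeberg's replacement method. Let $\overline U_i$ be independent centered Gaussian vectors with the covariances of the $U_i$. They obey the same moment bounds. Put $A=\{y:\widetilde w_j\cdot y\le t-\beta_j\ \forall j\}$. For $0\le k\le n$ and index sets $I$ of bounded size, define
$$H_{k,I}(y)=\mathbb P\Big(y+\zeta+\sum_{i\le k,\,i\notin I}U_i+\sum_{i>k,\,i\notin I}\overline U_i\in A\Big),\qquad\lambda_k^2=\tau^2+\frac{n-k}n.$$
For sparse $u=(u_1,u_2)$, (H1) and $n^{-1/2}/\tau\le n^{-\delta}$ give
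$$n\operatorname{Var}(u\cdot U_i)\ge c|u_1|^2-o(1)|u_2|^2.$$
The Gaussian part of $H_{k,I}$ therefore has variance at least $c\lambda_k^2|u|^2$ in the direction $u$. Lemma S.3 gives the case $a=0$ of
$$\sup_y\|\nabla^rH_{k,I}(y)\|^\circ\prec1+n^{-a\delta}\lambda_k^{-r}. \tag{S.7}$$

Suppose (S.7) holds for some $a$, for every fixed $r$ and every fixed bound on $|I|$. We have
$$H_{k,I}(y)-H_{0,I}(y)=\sum_{i\le k,\,i\notin I}\mathbb E\big\{H_{i,I\cup\{i\}}(y+U_i)-H_{i,I\cup\{i\}}(y+\overline U_i)\big\}. \tag{S.8}$$
Differentiate $r$ times and expand each term to second order. The first two moments cancel, so the $r$th derivative of (S.8) has norm
$$\prec n^{-3/2}\sum_{i\le k}\big(1+n^{-a\delta}\lambda_i^{-r-3}\big)\le Cn^{-1/2}\big(1+n^{-a\delta}\lambda_k^{-r-1}\big).$$
Since $\|\nabla^rH_{0,I}\|^\circ\prec1$ and $n^{-1/2}/\lambda_k\le n^{-\delta}$, (S.7) holds for $a+1$. After finitely many steps we obtain $\|\nabla^rH_{k,I}\|^\circ\prec1$ for each fixed $r$.

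Now (S.8) and the identity $H_{0,\emptyset}(y)=\mathbb EH_{0,\{i\}}(y+\overline U_i)$ give $\|\nabla^3H_{i,\{i\}}-\nabla^3H_{0,\emptyset}\|^\circ\prec n^{-1/2}$. Expanding (S.8) one order further,
$$|H_{n,\emptyset}(0)-H_{0,\emptyset}(0)|\prec n^{-1/2}\|\nabla^3H_{0,\emptyset}(0)\|^\circ+n^{-1}. \tag{S.9}$$

Let $\Gamma$ be the covariance of $\zeta+\sum_i\overline U_i$, and write
$$\beta_j+\widetilde w_j\cdot\Big(\zeta+\sum_i\overline U_i\Big)=Z_j+h_j,\qquad h_j=\beta_j+e_j+\zeta_j.$$
Here $Z$ and $e$ come from the $\mathcal X$ and $\mathcal X'$ components of $\sum_i\overline U_i$. The vector $e$ is centered and even. Since $w_j'-w_k'$ is sparse and has norm at most $2d_{jk}$, each of the three parts of $h$ has $|\cdot|_w$-norm $O_\prec(\omega)$.

The set $A^0=\{y:(w_j,0)\cdot y\le t\ \forall j\}$ is symmetric, so $\int_{A^0}\nabla^3\varphi_\Gamma=0$. By (S.3), $\gamma_\Gamma(A\triangle A^0)\prec\omega$. Lemma S.3 gives $\|\nabla^3H_{0,\emptyset}(0)\|^\circ\prec\omega$, so (S.9) is $O_\prec(\omega^2)$.

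Finally, apply Lemma S.6 to $H_{0,\emptyset}(0)=\mathbb P\{f(Z+h)\le t\}$. In the linear term, $\zeta$ contributes nothing because it is centered and independent of $Z$. The contributions of $\beta$ from opposite normals cancel because $\beta$ is odd. Those of $e$ cancel because $e$ is even and $(Z,e)$ has the same law as $(-Z,-e)$. This proves (S.6).

*Step 3: removal of the smoothing.* Put $\Delta_j=n^{-1/2}\sum_{i\le n_0}w_j\cdot X_i$ and $V=W-\Delta$. Then $\Delta$ and $V$ are independent. Take $\zeta$ with covariance $\mathrm{diag}(\tau^2\mathbf I,\mathbf I)$, so that $\operatorname{Var}\zeta_j=3\tau^2$. Define
$$h_j^{(l)}=\Delta_j+\sqrt l\,\zeta_j,\qquad0\le l\le R=\lceil1/\delta\rceil.$$
By (F), $|h^{(l)}|_w\prec\varsigma$, so $|h^{(l)}|_w\le\omega/4$ w.o.p.

By (H3), the characteristic function $\chi_j$ of $\Delta_j$ satisfies $|\chi_j(s)|\le e^{-c\varsigma^2s^2}+e^{-cn_0}$. Esseen's concentration inequality (Petrov, 1995) bounds the probability of any interval of length $x$ by $Cx\int_{|s|\le1/x}|\chi_j(s)|\,ds$. Hence $h_j^{(l)}$ falls in such an interval with probability at most $Cx/\varsigma+Ce^{-cn_0}$.

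By (S.6), with $v^2=\tau^2$ and $v^2=\tau^2+\omega^2$, Lemma S.5 applies to $V$ and $V^0=V+h^{(1)}$. Conditioning on $V$ and writing $J=J(V)$, we get
$$\begin{aligned}&\big|\mathbb P\{f(V+h^{(l)})\le t\}-\mathbb P\{f(V)+h_J^{(l)}\le t\}\big|\\&\qquad\le C\varsigma^{-1}\mathbb E\big[\mathcal B_\omega(V)1\{|f(V)-t|\le3\omega\}\big]+O(n^{-2})\prec\omega^3/\varsigma.\end{aligned} \tag{S.10}$$

Next we use Richardson extrapolation in $l$. Uniformly in $j$ and $z$,
$$\sum_{l=0}^R(-1)^l\binom Rl\mathbb P(h_j^{(l)}\le z)=O(n^{-2}). \tag{S.11}$$
To see this, add an independent $N(0,n^{-6})$ variable to each $h_j^{(l)}$. By the concentration bound, this changes each probability by $O(n^{-2})$. Fourier inversion bounds the resulting sum by
$$\int|\chi_j(s)|\big(1-e^{-3\tau^2s^2/2}\big)^Re^{-s^2/(2n^6)}\frac{ds}{|s|}\le C(\tau/\varsigma)^{2R}+Ce^{-cn_0}\log n=O(n^{-2}).$$

Apply (S.11) given $V$, and then use (S.10). This yields
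$$\mathbb P\{f(W)\le t\}=\sum_{l=1}^R(-1)^{l+1}\binom Rl\mathbb P\{f(V+h^{(l)})\le t\}+O_\prec(\omega^3/\varsigma).$$
The coefficients sum to one, and (S.6) applies to every probability on the right. Hence $\mathbb P\{f(W)\le t\}=F(t)+O_\prec(\kappa^2n^{7\delta})$. Together with (S.5) and (S.3), this proves the proposition. ∎

### S.5 Proofs of the results in Section 3

**Spline bounds.** We use the stability of B-splines, Markov's inequality on each knot cell, and the standard approximation bounds (De Boor, 2001; Schumaker, 1981).

A univariate spline $g$ in direction $d$ satisfies
$$\Big|N_d^{-1}\sum_jg^2(j/N_d)-\int g^2\Big|\le N_d^{-1}\int|(g^2)'|\le Cc_p\int g^2.$$
Choose $c_p$ so that $Cc_p\le1/2$. The normalized discrete Gram matrix is then banded, with eigenvalues of order $N_s^{-1}$. The entries of its inverse decay geometrically away from the diagonal (Demko et al., 1984), so the inverse has $\ell^\infty$ operator norm $O(N_s)$.

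Taking tensor products, $\|\Pi y\|_\infty$ and all B-spline coefficients of $\Pi y$ are bounded by
$$C\nu_n^2\max_B\Big|\sum_{\boldsymbol j}B(\boldsymbol x_{\boldsymbol j})y_{\boldsymbol j}\Big|\le C\max_{\boldsymbol j}|y_{\boldsymbol j}|, \tag{S.12}$$
where $B$ ranges over the tensor product B-splines. Thus $\Pi$ is a uniformly bounded projection. In particular, the scaled bias $b=\sqrt n(\Pi m-m)$ satisfies $\|b\|_\infty\le Cb_n$, and $(\Pi\otimes\Pi)G\to G$ uniformly. It follows that $s^2(\boldsymbol x)=n^{-1}\sum_i\operatorname{Var}\widehat\eta_i(\boldsymbol x)$ lies between two positive constants for large $n$.

**Verification of (H1)–(H3).** Let $\mathcal X$ be the range of the average covariance of the coefficient vectors of $\widehat\eta_i-\Pi m$. Standardize these vectors by that covariance to obtain $X_i$. Then
$$\widehat\eta_i(\boldsymbol x)-\Pi m(\boldsymbol x)=s(\boldsymbol x)\,w(\boldsymbol x)\cdot X_i,\qquad|w(\boldsymbol x)|=1.$$
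Let the $w_j$ be the distinct vectors $\pm w(\boldsymbol x)$, $\boldsymbol x\in\mathcal T$. The two definitions of $\widehat Q$ then agree, and none of these objects depends on $m$. By (B2), the $\Sigma_i$ are mutually comparable. This gives (H1) and $\Sigma_i\preceq C\mathbf I$.

For (H2), treat the score part and the error part of $X_i$ separately. Each has the form $\sum_k\xi_ka_k$, with $\sum_ka_ka_k^\top\preceq C\mathbf I$ and hence $\sum_k|a_k|^2\le n^C$. If the $\xi_k$ are independent, symmetrize. Given the $\xi_k$, the symmetrized sum is sub-Gaussian with variance proxy at most
$$Cn^\delta+\sum_k\xi_k^21\{\xi_k^2>n^\delta\}|a_k|^2.$$
The last sum is bounded in every $L^r$, so the net representation of $\|\cdot\|_*$ gives (H2). Under (B3)(b), bound the maximum over the net by using moments of order $\log^Cn$.

Every characteristic function satisfies $1-|\chi(2t)|^2\le4\{1-|\chi(t)|^2\}$. Iterating this shows that (B5) implies (H3).

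The same inequality verifies the first case of Remark 1, because $\sum_k\min(t^2u_k^2,1)\ge\min(t^2|u|^2,1)$. In the second case, $\Pi R_i(\boldsymbol x)$ is log-concave with variance between two positive constants, and such laws satisfy Cramér's condition uniformly. The third case follows from the uniform convergence $\Pi\phi_k\to\phi_k$.

**Proof of Theorem 1.** Put $U=\sqrt n(\widehat m-\Pi m)$. The SCR covers $m$ exactly when
$$\sup_{\boldsymbol x}\frac{|U(\boldsymbol x)+b(\boldsymbol x)|-\widehat Q\,\widehat s(\boldsymbol x)}{s(\boldsymbol x)}\le0. \tag{S.13}$$
By (S.12), (B3) and Rosenthal's inequality, the coefficients of $U$ and of $\widehat\eta_i-\Pi m$ have bounded moments of every order. Hence $U$, $\widehat s$ and $s$ are $O_\prec(1)$, with Lipschitz constants $O_\prec(N_s)$. Also $\widehat Q\le C\sqrt{\log n}$.

By (B4), the supremum in (S.13) is therefore, w.o.p., within $u=Cb_n+n^{-1+\delta/2}$ of $\max_j(w_j\cdot S-\widehat s_j\widehat Q)$. If $u\le c/\sqrt{\log n}$, apply Proposition S.1 with $\beta=0$ and $t=Q\pm u$, and then use (S.3). Otherwise the asserted bound is trivial. ∎

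**Proof of Theorem 2.** We may assume $b_n\le1$. First, $b$ is Lipschitz with constant $Cb_nN_s$. Indeed, on a knot cell let $P$ be a Taylor polynomial of $m$ of degree $q$. Since $p^*\ge1$, $m-P$ has Lipschitz constant $O(N_s^{1-p^*})$ there. The polynomial $\Pi m-P$ is $O(N_s^{-p^*})$ on the cell, so Markov's inequality gives it the same Lipschitz bound.

Fix distinct points $\boldsymbol x,\boldsymbol x'$. Take an affine function that agrees with $b$ at both points and has gradient $O(b_nN_s)$. Its B-spline coefficients are its values at the Greville points, which lie in the supports of the B-splines. Retain only the B-splines that are nonzero at $\boldsymbol x$ or $\boldsymbol x'$. The result is a spline $g$ that agrees with $b$ at both points, is supported on $O(1)$ cells, and satisfies $\|g\|_\infty\le Cb_n$. Its vector $\mathbf g$ of grid values has $|\mathbf g|\le Cb_n/\nu_n$.

Write $\Pi y(\boldsymbol x)/s(\boldsymbol x)=\mathbf a(\boldsymbol x)\cdot y$. Since $\Pi\mathbf g=g$,
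$$\Big|\frac{b(\boldsymbol x)}{s(\boldsymbol x)}\pm\frac{b(\boldsymbol x')}{s(\boldsymbol x')}\Big|\le|\mathbf a(\boldsymbol x)\pm\mathbf a(\boldsymbol x')|\,|\mathbf g|\le C\frac{b_n}{\nu_n}|w(\boldsymbol x)\pm w(\boldsymbol x')|.$$
For the last step, note that $|w(\boldsymbol x)\pm w(\boldsymbol x')|^2$ is the average variance of $\{\mathbf a(\boldsymbol x)\pm\mathbf a(\boldsymbol x')\}\cdot\mathbf Y_i$. Because $\inf\sigma>0$, the errors alone contribute at least $c|\mathbf a(\boldsymbol x)\pm\mathbf a(\boldsymbol x')|^2$ to it.

Assigning $\pm b(\boldsymbol x)/s(\boldsymbol x)$ to the normal $\pm w(\boldsymbol x)$ thus defines an odd vector $\beta$ with $|\beta|_w\le Cb_n/\nu_n$. The supremum in (S.13) equals $\max_j(w_j\cdot S+\beta_j-\widehat s_j\widehat Q)+O_\prec(n^{-1})$. Proposition S.1 and (S.3) finish the proof. ∎

**Proof of Proposition 1.** By (B3), Rosenthal's inequality and Kolmogorov's continuity criterion, $n^{-1/2}\sum_iR_i$ has bounded expected Hölder norm of some positive order. Applying $\Pi$ therefore changes it by $o_p(1)$ in the supremum norm.

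By (S.12), symmetrization and Hoeffding's inequality, the error part of $U$ has expected supremum at most
$$C\nu_n^2\sqrt{\log n}\ \mathbb E\max_B\Big\{n^{-1}\sum_{i,\boldsymbol j}B^2(\boldsymbol x_{\boldsymbol j})\varepsilon_{i,\boldsymbol j}^2\Big\}^{1/2}\le C\nu_n\sqrt{\log n}\to0.$$
The last inequality follows from Rosenthal's inequality for the averages over $i$. Since $b_n\to0$, the first assertion follows.

The same bounds hold for Gaussian fields with the same covariances. Hence $s^2(\boldsymbol x)\to G(\boldsymbol x,\boldsymbol x)$ uniformly, and $f(Z)\to_d\|\Xi\|_\infty$. By (S.3), $Q\to Q_{1-\alpha}$. Lemma S.7, (S.4) and the Lipschitz bounds give
$$|\widehat Q-Q|+\|\widehat s-s\|_\infty\prec n^{-1/2}, \tag{S.14}$$
which proves the second assertion. ∎

**Proof of Theorem 3.** Put $z=\Phi^{-1}(1-\alpha/2)$ and $Z_0=n^{-1/2}\sum_i\xi_{i1}$.

*Part 1.* Take $m(\boldsymbol x)=c_0\bar b_nn^{-1/2}\sin(2\pi N_1x_1)$. It belongs to $\mathcal M$ for small $c_0$, and it vanishes on the design grid. Then $\widehat\eta_i\equiv\xi_{i1}$ and $\widehat Q=z$, so the coverage probability is $\mathbb P(|Z_0|\le z\widehat s-c_0\bar b_n)$.

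The variable $\widehat s$ is independent of $Z_0$, tends to one in probability, and has $\mathbb E\widehat s^2=1-1/n$. By Jensen's inequality, the coverage is at most
$$2\mathbb E\Phi(z\widehat s)-1-c\bar b_n\le2\Phi\big(z\sqrt{1-1/n}\big)-1-c\bar b_n\le1-\alpha-c(n^{-1}+\bar b_n).$$

*Part 2.* Let $m_1$ and $m_2$ be $c_0\bar b_nn^{-1/2}$ times $\cos(\pi N_1x_1/2)$ and $\sin(\pi N_1x_1/2)$, respectively. Both belong to $\mathcal M$ for small $c_0$.

The two trigonometric functions have bounded partial sums along the grid, and a univariate B-spline has total variation at most two. Summation by parts in (S.12) shows that their projections are $O(N_s/N)=o(1)$. For small $c_0$, the scaled biases therefore satisfy
$$\|b^{(1)}\|_\infty,\ \|b^{(2)}\|_\infty\le z/4,\qquad (b^{(1)})^2+(b^{(2)})^2\ge c\bar b_n^2\ \text{ everywhere}.$$

Write $U=Z_0+e(\boldsymbol x)$. By normality, $Z_0$, $e$ and $\widehat G$ are independent, and $e$ is symmetric. The proof of Proposition 1 gives $Q\to z$ and $s\to1$ uniformly. By (S.14), Gaussian tails and $\nu_n^2=O(\log^{-2}n)$, we have $\|e\|_\infty+\|\widehat Q\widehat s-z\|_\infty\le z/4$ w.o.p.

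Put $u(b)=\min_{\boldsymbol x}(\widehat Q\widehat s-e-b)(\boldsymbol x)$. Integrating over $Z_0$ and using the symmetry of $e$, the coverage under a bias with $\|b\|_\infty\le z/4$ is
$$P(b)=\mathbb E\big[\Phi\{u(b)\}+\Phi\{u(-b)\}\big]-1+O(n^{-2}).$$
Let $\boldsymbol x^*$ attain $u(0)$. Then $u(\pm b)\le u(0)\mp b(\boldsymbol x^*)$. Since $\Phi''\le-c$ on $[z/2,3z/2]$,
$$P(b)\le P(0)-c\,\mathbb Eb^2(\boldsymbol x^*)+O(n^{-2}).$$
Adding this inequality for $b^{(1)}$ and $b^{(2)}$ gives
$$4\mathcal E_n\ge2P(0)-P(b^{(1)})-P(b^{(2)})\ge c\bar b_n^2-Cn^{-2}.\qquad∎$$

## References

Bastian, P. (2026). Fair confidence bands for rough functional data. arXiv:2612.14908.

Berger, M., Hermann, P., and Holzmann, H. (2023). From dense to sparse design: Optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30** 207–216.

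Cai, L., and Hu, Q. (2024). From sparse to dense functional data: Phase transitions from a simultaneous inference perspective. arXiv:2401.17646.

Cao, G., Yang, L., and Todem, D. (2012). Simultaneous inference for the mean function based on dense functional data. *J. Nonparametr. Stat.* **24** 359–377.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Relat. Fields* **162** 47–70.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Das (2026). High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. arXiv:2612.33613.

De Boor, C. (2001). *A Practical Guide to Splines*. Springer, New York.

Degras, D. A. (2011). Simultaneous confidence bands for nonparametric regression with functional data. *Statist. Sinica* **21** 1735–1765.

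Demko, S., Moss, W. F., and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43** 491–499.

Fang, X., Koike, Y., Liu, S.-H., and Zhao, Y.-K. (2023). High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer, New York.

Håstad, J. (1986). Almost optimal lower bounds for small depth circuits. *Proc. 18th ACM Symp. Theory Comput.* 6–20.

Hu, Q., and Yang, L. (2025). Statistical inference for functional data over multi-dimensional domain. *Statist. Sinica*, preprint SS-2024-0344, doi:10.5705/ss.202024.0344.

Koike, Y. (2026). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Lopes, M. E., Lin, Z., and Müller, H.-G. (2020). Bootstrapping max statistics in high dimensions: Near-parametric rates under weak variance decay and application to functional and multinomial data. *Ann. Statist.* **48** 1214–1229.

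Lopes, M. E., and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press, Oxford.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

Schumaker, L. (1981). *Spline Functions: Basic Theory*. Wiley, New York.
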